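# Network error correction with limited feedback and limited side links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the four-node zig-zag network with $z$ adversarial links and one feedback link. Yang, Ho and Huang gave an upper bound for this network and, for small feedback capacity, a matching strategy that uses two reliable side links of unbounded capacity. We allow the side links to be finite and determine the zero-error capacity for all positive link capacities, provided that each of the two forward bundles consists of at least $2z$ links of equal capacity. The capacity is the smaller of the best cut-set bound and one new bound, obtained by counting pairs of messages. On this family, cut-set bounds can therefore be improved by a factor arbitrarily close to two, and never by more. Our strategy is nonlinear at the source. We give a network on which no code with a linear source encoder approaches capacity, whatever the other nodes compute.

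## I. Introduction

Network error correction originates with Yeung and Cai [1], [2]. They showed that $z$ adversarial links reduce the capacity of a network of unit links to its minimum cut less $2z$.

Kim, Ho, Effros and Avestimehr [3] studied unequal link capacities, where feedback across a cut can help. They bound the capacity across a cut by adding unbounded reliable links on each side of it, which produces a zig-zag network. They found the capacity of the four-node zig-zag network when the feedback is large enough. For small feedback, a sharper bound and matching strategies were given by Ho et al. [4] and by Yang, Ho and Huang [5]. All these capacity results for the four-node network keep its two side links unbounded.

Cut-set bounds are known not to be tight in general. Kosut, Tong and Tse [6] gave a counterexample, and Huang, Langberg and Kliewer [7] reduced multiple-unicast feasibility to network error correction. Gaps in one-shot capacity for restricted adversaries are studied in [8], [9].

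In this paper we give the side links of the network of [5] arbitrary capacities. When both forward bundles have at least $2z$ links, we prove a new upper bound and a matching lower bound (Theorems 1 and 2). To our knowledge, no capacity formula was known with finite side links. The formula shows exactly how far the bound of [5], or any cut-set bound, can be improved on this family, and how much side-link capacity that bound needs. We also show that linear encoding at the source, as used in [5], can be insufficient even with arbitrary error signaling (Theorem 3). This proves one precise form of a remark in [6], that linear codes with comparisons appear not to suffice. We do not treat bundles of fewer than $2z$ links, which are also considered in [5].

The strategy builds on several earlier ideas.

- The division of a codeword into rows, with syndromes on the feedback link, is from [5]. Occasional claims by node $B$ come from guess-and-forward [3].
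- Certifying linear relations by pairwise inner products is the principle of polytope codes [6], used with a consistency graph by Fan, Kosut and Wagner [10]. Fixing such statistics by pigeonhole goes back to Behrend [11].
- Setting aside conflicting pairs is familiar from player elimination in multiparty computation [12].

The main new step is a rule that tells node $A$ which symbols it can leave out without knowing which are wrong.

## II. Preliminary

The network $\mathcal G$ has a source $s$, intermediate nodes $A$ and $B$, and a sink $u$. Its links are:

- $n$ *upstream links* from $s$ to $A$, each of capacity $a$;
- $m$ *downstream links* from $B$ to $u$, each of capacity $c$;
- one *feedback link* from $A$ to $B$, of capacity $b$;
- two *side links*, from $A$ to $u$ with capacity $d$, and from $s$ to $B$ with capacity $e$.

The side links are reliable. An adversary who knows the code and the message controls at most $z$ of the other links and replaces their values arbitrarily. The network of [5] is the case $d=e=\infty$.

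**Throughout, $z\ge1$, $n\ge 2z$, $m\ge 2z$, and $a,b,c,d,e$ are positive reals.**

At block length $N$, a link of capacity $r$ carries one of $\lfloor 2^{rN}\rfloor$ values. The nodes act in the order $s,A,B,u$ and apply arbitrary deterministic functions.

**Definition 1.** A code with $M$ messages is *$z$-error correcting* if the sink recovers every message under every action of the adversary. Its rate is $(\log_2 M)/N$. The capacity $C$ is the supremum of the rates of such codes.

Write $y^+=\max\{y,0\}$. For $0\le\sigma\le n$, let $H_\sigma$ be the $\sigma\times n$ matrix with $(i,j)$ entry $j^{i-1}$, and let $\mathcal C_\sigma\subseteq\mathbb Q^n$ be its kernel. Any $\sigma$ columns of $H_\sigma$ are independent. Hence, for every set $P$ of coordinates,

$$\dim\{x\in\mathcal C_\sigma:\operatorname{supp}x\subseteq P\}=(|P|-\sigma)^+ .\tag{1}$$

## III. New upper bound

We first collect the cut-set bounds. Let $\zeta=\max\{z,2z-2\}$ and

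$$UB=(n-z)a+(m-z)c+b,\tag{2}$$

$$C_\infty=\min\{UB,\ na+(m-2z)c,\ (n-\zeta)a+mc\},\tag{3}$$

$$C_{\rm cut}=\min\{C_\infty,\ d+(m-2z)c,\ e+(n-2z)a,\ d+e\}.\tag{4}$$

The bound $UB$ is that of [4], [5]. The others follow from arguments of the kind used in [3]. We include the short proofs.

**Lemma 1.** $C\le C_{\rm cut}$.

*Proof.* For each term we exhibit data that must determine the message.

1) Take the error-free values on any $n-z$ upstream links, on the feedback link, and on $m-z$ downstream links. Suppose that messages $w,w'$ agree on these. Under $w$, change the other upstream links to their values for $w'$. This leaves the feedback unchanged. Under $w'$, change the other downstream links to their values for $w$. The sink observes the same values in both cases, so $w=w'$. This gives $UB$.

2) Two words that differ in $2z$ places can be made equal by $z$ errors on each. So the error-free values on $(A,u)$ and on $m-2z$ downstream links determine the message. This gives $\min\{d,na\}+(m-2z)c$.

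3) For the same reason, the values on $(s,B)$ and on $n-2z$ upstream links determine the message. This gives $e+(n-2z)a$.

4) If the adversary holds the feedback constant, the two side links determine the sink's observation. This gives $d+e$.

5) For $z=1$, hold one upstream link constant. The other upstream values and the downstream values then determine the observation. For $z\ge2$, hold the feedback constant. Two messages with the same output at $B$ and the same values on $n-2z+2$ upstream links can then be confused by $z-1$ further errors on each. This gives $(n-\zeta)a+mc$. ∎

The new bound comes from inputs at $A$ that are consistent with two messages. Node $A$ cannot tell which was sent, so one transmission on $(A,u)$ has to serve both.

**Theorem 1.** The capacity is at most

$$PB=\frac{d+(n-2z)a}{2}+mc.\tag{5}$$

*Proof.* Consider the ordered pairs $(w,w')$ of messages, possibly equal, whose codewords agree on upstream links $2z+1,\dots,n$. By the Cauchy–Schwarz inequality there are at least $M^2\,2^{-(n-2z)aN}$ such pairs.

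For such a pair, let $\hat x$ agree with the codeword of $w$ on links $1,\dots,z$ and with that of $w'$ on the other upstream links. Under either message, $z$ upstream errors make $A$ receive $\hat x$. Associate three items with the pair: the value that $A$ then sends to $u$, the output of $B$ under $w$, and the output of $B$ under $w'$.

The decoder recovers $w$ from the first two items, and $w'$ from the first and third. So the association is injective, and

$$M^2\,2^{-(n-2z)aN}\le 2^{(d+2mc)N}.\qquad∎$$

Our main result is that no further improvement is possible.

**Theorem 2.** For $z\ge1$, $n,m\ge2z$ and all positive $a,b,c,d,e$,

$$C=\min\{C_{\rm cut},\,PB\}.$$

The lower bound is proved in Sections IV–VII. We first give two consequences.

Following [3], *enhance* the network at a cut by adding an unbounded reliable link beside every link that does not cross the cut. By a *cut-set bound* we mean any bound that remains valid for one of the four enhanced networks.

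At the cut with source side $\{s,B\}$, the enhanced network has capacity $C_\infty$ by Theorem 2. At the cuts $\{s,A,B\}$, $\{s\}$ and $\{s,A\}$, routing with MDS codes achieves the other three terms of (4), in that order. So no cut-set bound is smaller than $C_{\rm cut}$.

**Corollary 1.** Under the assumptions of Theorem 2, $C_{\rm cut}\le 2C$. For every $z$, the ratio $C_{\rm cut}/C$ can be arbitrarily close to $2$.

*Proof.* We have $2PB\ge d+(m-2z)c\ge C_{\rm cut}$. For $n=2z$, $a=d=e=1$ and $mc\le\frac12$, we have $C_{\rm cut}=1$ and $C=\frac12+mc$. Let $c$ tend to $0$. ∎

This gap does not depend on having reliable links. Replace each side link by $\ell$ equal unreliable links of the same total capacity. The upper bounds still hold, and an MDS code simulates a reliable link with a fraction $1-2z/\ell$ of that capacity. For large $\ell$ the ratio is again close to $2$.

**Corollary 2.** Under the assumptions of Theorem 2, finite side links achieve the same capacity $C_\infty$ as unbounded ones if and only if

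$$e\ge C_\infty-(n-2z)a,$$

$$d\ge\max\{C_\infty-(m-2z)c,\ \ 2C_\infty-(n-2z)a-2mc\}.$$

*Proof.* These conditions say that $PB$ and the two middle terms of (4) are at least $C_\infty$. They imply $d+e\ge C_\infty$, because $C_\infty\ge(n-2z)a+(m-2z)c$. ∎

For example, suppose $C_\infty=UB$. Then the bound of [5] is the capacity exactly when $e\ge za+(m-z)c+b$ and

$$d\ge\max\{(n-z)a+zc+b,\ \ na-2(zc-b)\}.$$

## IV. Preliminary for the achievable strategy

Let $R=\min\{C_{\rm cut},PB\}$. Separate MDS codes on the routes $s\to A\to u$ and $s\to B\to u$ achieve

$$\min\{d,(n-2z)a\}+\min\{e,(m-2z)c\}.$$

This is the minimum of $(n-2z)a+(m-2z)c$ and the last three terms of (4). We may therefore assume that $R>(n-2z)a+(m-2z)c$.

The upstream codeword will consist of *rows*, each using one unit of every upstream link. A row has two integer parameters. It carries words of $\mathcal C_\sigma$, and node $A$ omits $p$ of its $n$ coordinates when forwarding it to the sink. There are three categories.

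**Category 1 (open rows).** Here $\sigma=p=0$.

**Category 2 (monitored rows).** Here $\sigma=p=0$, and $A$ sends $z$ syndrome symbols to $B$.

**Category 3 (checked rows).** Here $z\le\sigma\le2z$ and $0\le p\le\sigma$.

The *type* of a row is its category together with $(\sigma,p)$. For now, the number of rows of each type may be any nonnegative real. An unindexed sum runs over the rows, with these multiplicities. Let $\alpha$ and $\beta$ be the numbers of open and monitored rows.

**Lemma 2.** The rows can be chosen so that

$$\sum 1\le a,\qquad \alpha\le c,\qquad z\beta\le b,\tag{6}$$

$$\sum(n-p)\le d,\tag{7}$$

$$(m-2z)c+\sum(2z-\sigma)\le e,\tag{8}$$

$$\sum(z+p/2-\sigma)^+\le2zc,\tag{9}$$

$$\sum(2z-2-\sigma)^+\le2zc,\tag{10}$$

$$(m-2z)c+\sum(n-\sigma)=R.\tag{11}$$

*Proof.* Put $\Delta=na+(m-2z)c-R$, so that $0\le\Delta<2za$. The bounds defining $R$ give

$$
\begin{aligned}
&\text{(a)}\quad za-\Delta\le zc+b, &&\text{(b)}\quad \zeta a-\Delta\le2zc,\\
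&\text{(c)}\quad (m-2z)c+2za-\Delta\le e,\quad &&\text{(d)}\quad na-d\le\Delta,\\
&\text{(e)}\quad za+(na-d)/2-\Delta\le2zc.
\end{aligned}
$$

We take $a$ rows in total, with $\sum\sigma=\Delta$. This gives (11), and (8) follows from (c).

*Case 1: $\Delta\le za$.* Take $\Delta/z$ checked rows with $\sigma=z$. By (a), at most $c+b/z$ rows remain. Divide them into open and monitored rows satisfying (6).

*Case 2: $\Delta>za$.* Take only checked rows, mixing $\sigma=\lfloor\Delta/a\rfloor$ and $\sigma=\lceil\Delta/a\rceil$.

In both cases, all the values $\sigma$ lie weakly on one side of any given integer $j\ge z$. Hence

$$\sum(j-\sigma)^+=(ja-\Delta)^+,\qquad \sum(\sigma-z)^+=(\Delta-za)^+.$$

For $z\ge2$, (10) now follows from (b). For $z=1$ it is trivial.

It remains to choose $p$. Since $\sigma\le2z$, we have $2(\sigma-z)^+\le\sigma$. By mixing the choices $p=2(\sigma-z)^+$ and $p=\sigma$, we can give $\sum p$ any value between $2(\Delta-za)^+$ and $\Delta$. By (d), we may take

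$$\sum p=\max\{2(\Delta-za)^+,\ na-d\},$$

and then (7) holds.

Every row has $z+p/2-\sigma\ge0$, so the left side of (9) equals $za+\frac12\sum p-\Delta$. If the first term attains the maximum, this is $(za-\Delta)^+$, and (b) applies. Otherwise (e) applies. ∎

We now pass to integers. Multiply the multiplicities by a large integer $L$ and round each down to an even integer. All coefficients in (6)–(10) are nonnegative, so these inequalities hold for the capacities $La,\ Lb,\ \lceil Lc\rceil,\ Ld,\ Le+m$. The left side of (11) becomes $LR-O(1)$. One use of this larger network is simulated by $L+O(1)$ uses of $\mathcal G$.

It therefore suffices to achieve the rate (11), assuming (6)–(10), when $c$ is an integer and each type occurs an even number of times. We group the rows of each type into pairs of *twins*. Rows with $\sigma=n$ carry nothing and are discarded.

## V. Encoding

Let $t$ be a large integer. Implied constants below do not depend on $t$. A *stream* is a sequence of $t^2$ integers, divided into $t$ *frames* of $t$ positions each. Linear operations on streams act position by position.

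Put $\kappa=\sum(n-\sigma)$. A message consists of $\kappa$ *upper streams* and $(m-2z)c$ *lower streams*, all with entries in $\{1,\dots,t\}$. We impose one restriction. In every frame, the Gram matrix of the upper streams, that is, the $\kappa\times\kappa$ matrix of their inner products within the frame, must equal a fixed matrix.

There are at most $t^{3\kappa^2}$ possible Gram matrices. We fix the most frequent one, and obtain

$$\log_2M\ge(Rt^2-3\kappa^2t)\log_2t.\tag{12}$$

**Upstream links.** Each row receives $n-\sigma$ of the upper streams and encodes them with a fixed integer basis of $\mathcal C_\sigma$. The result is $X=(X_1,\dots,X_n)$, and stream $X_i$ is sent on link $i$. We suppress the index of the row.

**Side link to $B$.** The source sends the lower streams and, for each row, the last $2z-\sigma$ streams of $H_{2z}X$. The first $\sigma$ streams are zero, so $B$ knows $H_{2z}X$. We call the symbols on this link at one position the *data vector* at that position.

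**Downstream links.** Each link carries $c$ fixed integer linear forms in the data vector, chosen as follows.

Assign to each row a set $P$ of upstream links. Consider the rational space $V$ of data vectors obtained from arbitrary lower symbols and, in each row, a word of $\mathcal C_\sigma$ supported on $P$. By (1),

$$\dim V\le(m-2z)c+\sum(|P|-\sigma)^+.\tag{13}$$

There are finitely many assignments. We choose the $mc$ forms so that, for each such $V$, any $\dim V$ of them have no common zero in $V$ except $0$. This asks that finitely many nonzero determinant polynomials in the coefficients do not vanish, so an integer choice exists.

## VI. Error signaling

### A. Preliminary for error signaling

All transmitted streams have entries bounded in absolute value by a fixed multiple of $t$. A node replaces any received value that does not have the prescribed format by a default value. Let $\hat X=X+E$ be a row as received at $A$.

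Without errors, the Gram matrix of all the streams on two links $i,j$ is the same for every message and every frame. Call $\{i,j\}$ a *conflict* if the received streams give a different matrix in some frame. The first such frame is the *witness* of the conflict.

The conflicts are the edges of a graph $\Gamma$ on the upstream links. The upstream links controlled by the adversary form a vertex cover of $\Gamma$, that is, they meet every edge.

The next lemma is the second-moment argument of [6].

**Lemma 3.** Let $I$ be a set of at least two upstream links that contains no conflict. In every row and at every position, $\hat X$ agrees on $I$ with a word of $\mathcal C_\sigma$.

*Proof.* Suppose $\sum_{i\in I}\lambda_ix_i=0$ for all $x\in\mathcal C_\sigma$. In each frame, all inner products of received streams on $I$ have their error-free values. Thus

$$\Big\|\sum_{i\in I}\lambda_i\hat X_i\Big\|^2=\Big\|\sum_{i\in I}\lambda_iX_i\Big\|^2=0.$$

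So $\hat X$ satisfies every linear relation of the restriction of $\mathcal C_\sigma$ to $I$. ∎

### B. Signaling at node A

Node $A$ chooses a maximal matching $\{i_1,j_1\},\dots,\{i_\mu,j_\mu\}$ of $\Gamma$ by a fixed rule. It forms two orderings of the upstream links, which begin with

$$i_1,j_1,\dots,i_\mu,j_\mu\qquad\text{and}\qquad j_1,i_1,\dots,j_\mu,i_\mu$$

and end with the unmatched links in increasing order. One row in each pair of twins uses the first ordering, and the other uses the second.

In a row with parameter $p$, node $A$ omits the first $p$ links of the ordering and forwards the other $n-p$ streams to the sink. Let $Q$ be the set of *matched* links omitted in that row.

Node $A$ also sends the sink a header. It contains $\Gamma$, the indices of the witness frames, and everything $A$ received in those frames. On the feedback link, $A$ sends the indices of the witness frames and $H_z\hat X$ for each monitored row.

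**Lemma 4.**

1. In every row, the transmission from $A$ to the sink determines $\hat X$ outside $Q$.
2. If $S,S'$ are vertex covers of $\Gamma$, then $|S\cup S'\cup Q|\le|S|+|S'|$.
3. If $K$ is a vertex cover of size $k$, and $Q_1,Q_2$ are the sets $Q$ of two twins, then
$$(|K\cup Q_1|-\sigma)^++(|K\cup Q_2|-\sigma)^+\le2(k+p/2-\sigma)^+.$$

*Proof.* 1) If $p\le2\mu$, every stream outside $Q$ is forwarded. Otherwise, the complement of $Q$ is the set $I$ of unmatched links. It contains no conflict, by maximality, and $|I|>n-p\ge n-\sigma\ge1$. By Lemma 3, $\hat X$ agrees on $I$ with a codeword at each position. The $n-p\ge n-\sigma$ forwarded coordinates lie in $I$ and determine that codeword.

2) A matched pair meets both covers. It contributes at least two to the right side and at most two to the left. An unmatched link counted on the left belongs to $S$ or $S'$.

3) Each of $Q_1,Q_2$ consists of at most $\lfloor p/2\rfloor$ whole pairs and, if $p$ is odd, possibly one extra link. The two extra links, when present, form a matched pair. Every matched pair has at most one link outside $K$. Hence $|Q_1\setminus K|$ and $|Q_2\setminus K|$ are at most $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$, in some order. The inequality follows because $y\mapsto y^+$ is nondecreasing and is affine between consecutive integers. ∎

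### C. Signaling at node B

For each monitored row, node $B$ subtracts $H_zX$ from the syndrome it received. This gives a *discrepancy* in $\mathbb Q^z$ at each position. Node $B$ selects at most $z$ frames whose discrepancies span all discrepancies of that row.

Let $J$ consist of the frames selected for all monitored rows, together with the at most $n^2$ frames named on the feedback link. On every downstream link, $B$ appends the same header. It contains $J$ and the values of $H_{2z}X$, for all rows, in the frames of $J$.

### D. Error signal analysis

An *execution* is a message together with an action of the adversary. Fix two executions that give the sink the same observation, and mark the quantities of the second by primes. They have the same graph $\Gamma$, the same witnesses and the same sets $Q$.

Let $S,S'$ be the sets of controlled upstream links, and put $K=S\cap S'$. We say that the feedback is *clean* in an execution if the adversary does not control it.

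**Lemma 5.** Suppose that $B$ sends the same header in both executions, and that the feedback is clean in at least one.

1. $K$ is a vertex cover of $\Gamma$.
2. In checked rows, $E$ and $E'$ are supported on $K$.
3. In monitored rows, the error of any execution with clean feedback is supported on $K$.

*Proof.* Suppose $\hat X=\hat X'$ in some row during a frame of $J$. The common header gives $H_{2z}X=H_{2z}X'$ there. So at each position of the frame, $E'-E=X-X'$ is a word of $\mathcal C_{2z}$ of weight at most $2z$, and is zero. Thus

$$E=E',\ \text{ with support in }K,\ \text{ in that row and frame.}\tag{14}$$

1) Since the feedback is clean in one execution, $J$ contains every witness frame. The header of $A$ shows that $\hat X=\hat X'$ in these frames, in every row. The witness of $\{i,j\}$ contains an error on link $i$ or link $j$. By (14), that link lies in $K$.

2) If $K=S$, there is nothing to prove for $E$. Otherwise $|K|<z$, so the complement $I$ of $K$ has at least $n-z+1\ge2$ links. By part 1 it contains no conflict. By Lemma 3, at each position $\hat X$ agrees on $I$ with a codeword $\tilde X$. The codeword $\tilde X-X$ is supported on $S$, and $|S|\le z\le\sigma$. So it is zero, and $E$ vanishes on $I$. The same argument applies to $E'$.

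3) Say the feedback is clean in the first execution, so that its discrepancies are $H_zE$. Monitored rows are forwarded in full, so (14) holds for them throughout $J$. At any position, $H_zE$ is a linear combination of its values in the frames of $J$. Since $H_z$ is injective on vectors supported on $S$, the error at that position is the same combination of the errors in those frames. It is therefore supported on $K$. ∎

### E. Summary

By (6)–(8), a link of capacity $r$ carries at most $r$ streams. A stream takes $t^2(\log_2t+O(1))$ bits. The headers and frame indices describe a bounded number of frames and take $O(t\log t)$ bits. All capacities are positive, so block length $N=(1+o(1))t^2\log_2t$ suffices. By (12), the rate approaches $R$.

## VII. Decoding

The sink outputs the message of any execution consistent with its observation. We must show that the two executions of Section VI-D have the same message.

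Put $h=|S|$, $h'=|S'|$ and $k=|K|$. Let $g$ be $h+h'$ plus the number of executions in which the feedback is controlled. At most $2z-g$ downstream links are controlled in one execution or the other. Hence $B$ sends identical values, in the two executions, on at least $m-2z+g$ links. In particular, its headers agree whenever $g\ge1$.

By Lemma 4(1), in every row,

$$\operatorname{supp}(X-X')\subseteq Q\cup\operatorname{supp}E\cup\operatorname{supp}E'.\tag{15}$$

By Lemma 4(2), the set on the right has at most $h+h'\le2z$ elements.

**Claim 1.** Each row can be assigned a set $P\supseteq\operatorname{supp}(X-X')$ so that

$$D:=\sum(|P|-\sigma)^+\le gc.$$

*Proof.* The function $\Psi(y)=\sum(y+p/2-\sigma)^+$ is convex, and $\Psi(0)=0$. By (9), $\Psi(z)\le2zc$. Since $0\le k\le z$,

$$\Psi(k)\le2kc.\tag{16}$$

Each open or monitored row contributes exactly $k$ to $\Psi(k)$, and has $Q=\emptyset$.

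*Case 1: $g=0$.* There are no upstream errors and no conflicts. By (15), we may take $P=\emptyset$ in every row.

*Case 2: $g\ge1$, and the feedback is clean in both executions.* By Lemma 5 and (15), we may take $P=S\cup S'$ in open rows, $P=K$ in monitored rows, and $P=K\cup Q$ in checked rows. Apply Lemma 4(3) to the checked twins. With (16) and $\alpha\le c$, this gives

$$D\le\Psi(k)+\alpha(h+h'-2k)\le(h+h')c=gc.$$

*Case 3: the feedback is controlled in exactly one execution,* say the first. Then $h\le z-1$. We use the sets of Case 2, except that $P=S$ in monitored rows. Thus

$$D\le\Psi(k)+\alpha(h'-k)+(\alpha+\beta)(h-k).$$

The inequality $(\alpha+\beta)j\le(j+1)c$ holds at $j=0$, and at $j=z-1$ by (10). Both sides are affine in $j$, so it holds at $j=h-k$. Therefore

$$D\le2kc+(h'-k)c+(h-k+1)c=gc.$$

*Case 4: the feedback is controlled in both executions.* Then $h+h'\le2z-2$. Take $P=S\cup S'\cup Q$, which has at most $h+h'$ elements. The function

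$$y\mapsto\sum(y-\sigma)^+-(y+2)c$$

is convex. It is nonpositive at $y=0$, and at $y=2z-2$ by (10). So it is nonpositive at $y=h+h'$, and $D\le(h+h'+2)c=gc$. ∎

At each position, the difference of the two data vectors lies in the space $V$ determined by these sets $P$. By (13) and Claim 1,

$$\dim V\le(m-2z+g)c.$$

At least this many downstream forms vanish on the difference. By the choice of the forms, the difference is zero.

Hence the lower streams agree, and $H_{2z}(X-X')=0$ in every row. Since $X-X'$ has weight at most $2z$, we get $X=X'$, and the upper streams agree as well. The code is $z$-error correcting. Together with Lemma 1 and Theorem 1, this proves Theorem 2. ∎

## VIII. Linear encoding at the source

The restriction on Gram matrices makes our message set nonlinear. We show that some nonlinearity at the source is unavoidable.

Call a code *source-linear* if its messages form a finite abelian group and the value sent on each upstream link is a homomorphic image of the message. All other operations, including those at $A$ and $B$, are arbitrary. Scalar and vector linear encoders over any finite field are covered, as is the strategy of [5].

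**Theorem 3.** If $n=3z$ and $m\ge2z$, every source-linear $z$-error correcting code has rate at most

$$\frac{d+na}{3}+mc-\frac{zc-b}{2}.$$

*Proof.* Divide the upstream links into three sets of size $z$. Let $G_i$ be the image of the message group on the $i$th set, and let $P_{ij}$ be its image in $G_i\times G_j$. Each element of $P_{ij}$ comes from exactly $M/|P_{ij}|$ messages.

Put $\Pi=|P_{12}||P_{13}||P_{23}|$ and $\theta=(m-z)c+b$. Part 1 of the proof of Lemma 1 gives $|P_{ij}|\ge M2^{-\theta N}$, so

$$\Pi\ge M^3\,2^{-3\theta N}.\tag{17}$$

Let $T$ be the set of triples $(x_1,x_2,x_3)$ with $(x_i,x_j)\in P_{ij}$ for all $i<j$. It is in bijection with the kernel of the homomorphism

$$P_{12}\times P_{13}\times P_{23}\to G_1\times G_2\times G_3$$

that subtracts the two copies of each coordinate. Hence $|T|\ge\Pi\,2^{-naN}$.

Fix a value $v$ on $(A,u)$, and let $T_v$ be the set of triples in $T$ on which $A$ sends $v$. Suppose a message agrees with a triple of $T_v$ on sets $i$ and $j$. Then $z$ upstream errors make $A$ receive that triple, and the sink must decode the message from $v$ and the downstream values.

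For fixed $v$, the decoder has at most $2^{mcN}$ outputs. So the projection of $T_v$ to coordinates $i,j$ has at most $2^{mcN}|P_{ij}|/M$ elements.

The Loomis–Whitney inequality [13] states that the squared size of a finite set of triples is at most the product of the sizes of its three pair projections. Applying it to each $T_v$ and summing over $v$, we obtain

$$\Pi\,2^{-naN}\le|T|\le2^{dN}\big(2^{3mcN}\,\Pi/M^3\big)^{1/2}.$$

With (17), this gives $M^3\le2^{(d+na+3mc/2+3\theta/2)N}$, which is the stated bound. ∎

For example, take $z=1$, $n=3$, $m=2$ and

$$(a,b,c,d,e)=(5,1,2,13,8).$$

By Theorem 2, the capacity is $13$, equal to the bound $UB$ of [5]. The choice in Lemma 2 has two open rows, one monitored row, and two checked rows with $\sigma=p=1$. By Theorem 3, source-linear codes have rate at most $13-\frac16$, at every block length and over every field.

## References

[1] R. W. Yeung and N. Cai, "Network error correction, part I: Basic concepts and upper bounds," *Communications in Information and Systems*, vol. 6, no. 1, pp. 19–36, 2006.

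[2] N. Cai and R. W. Yeung, "Network error correction, part II: Lower bounds," *Communications in Information and Systems*, vol. 6, no. 1, pp. 37–54, 2006.

[3] S. Kim, T. Ho, M. Effros, and A. S. Avestimehr, "Network error correction with unequal link capacities," *IEEE Transactions on Information Theory*, 2011. arXiv:1011.3870.

[4] T. Ho, S. Kim, Y. Yang, M. Effros, and A. S. Avestimehr, "On network error correction with limited feedback capacity," in *Information Theory and Applications Workshop*, 2011.

[5] Y. Yang, T. Ho, and W. Huang, "Network error correction with limited feedback capacity," arXiv:1312.3823, 2013.

[6] O. Kosut, L. Tong, and D. Tse, "Polytope codes against adversaries in networks," arXiv:1112.3307, 2011.

[7] W. Huang, M. Langberg, and J. Kliewer, "Connecting multiple-unicast and network error correction: Reduction and unachievability," arXiv:1504.04930, 2015.

[8] A. Beemer, A. B. Kılıç, and A. Ravagnani, "Network decoding," arXiv:2205.14655, 2022.

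[9] C. Hojny, A. B. Kılıç, S. Kurz, and A. Ravagnani, "Capacity of non-separable networks with restricted adversaries," arXiv:2603.08246, 2026.

[10] X. Fan, O. Kosut, and A. B. Wagner, "Variable packet-error coding," arXiv:1608.01408, 2016.

[11] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proceedings of the National Academy of Sciences*, vol. 32, pp. 331–332, 1946.

[12] M. Hirt, U. Maurer, and B. Przydatek, "Efficient secure multi-party computation," in *ASIACRYPT*, 2000.

[13] L. H. Loomis and H. Whitney, "An inequality related to the isoperimetric inequality," *Bulletin of the American Mathematical Society*, vol. 55, pp. 961–962, 1949.
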